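\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\KG}{K45(\mathbf{G})}
\newcommand{\SG}{S5^c(\mathbf{G})}
\newcommand{\Dn}{\mathrm{Dn}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newenvironment{pf}{\trivlist\item[\hskip\labelsep{\it Proof:\/}]\ignorespaces}{\hfill$\blacksquare$\endtrivlist}

\begin{document}
\title{All finitely axiomatizable normal extensions of the modal G\"odel logic $K45$ are decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decidability above the modal G\"odel logic $K45$}
\institute{}
\maketitle

\begin{abstract}
We give a single algorithm that decides, for formulas $\alpha$ and $\varphi$, whether $\varphi$ is a theorem of the normal extension of the possibilistic G\"odel logic $\KG$ by the scheme $\alpha$. This covers every finitely axiomatizable normal extension of $KD45(\mathbf{G})$ and the equational theory of every finitely based variety of monadic G\"odel algebras. The algorithm comes from a completeness theorem for all normal extensions of $\KG$, in terms of uniformly definable sequences of finite possibilistic structures. We also show that there are continuum many extensions, that some recursively enumerable ones are undecidable, and that a finitely axiomatizable one need not be determined by its finite algebras.
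\end{abstract}

\section{Introduction}

{\em Possibility theory} describes the beliefs of an agent by a distribution $\pi:W\to[0,1]$ on a set of worlds. When propositions are evaluated in G\"odel fuzzy logic, the degrees of necessity and possibility of a formula are
$$e(w,\Box\varphi)=\inf_{u\in W}\{\pi(u)\Rightarrow e(u,\varphi)\},\qquad e(w,\Diamond\varphi)=\sup_{u\in W}\min(\pi(u),e(u,\varphi)),$$
where $\Rightarrow$ is G\"odel implication. Bou, Esteva, Godo and Rodr\'iguez \cite{BEGR} proposed these models, with $\sup\pi=1$, as a simplified semantics for the logic $KD45(\mathbf{G})$ of Caicedo and Rodr\'iguez \cite{CR}. Their completeness proof was corrected in \cite{RTEG}, where arbitrary distributions are shown to give the weaker logic $\KG$.

In the classical case, simplified frames account for much more than one logic. Scroggs \cite{Scroggs} described all extensions of $S5$. By the work of Nagle and Thomason \cite{Nagle,NT}, every normal extension of $K45$, and even of $K5$, has the finite model property, is finitely axiomatizable and is decidable. Thus any postulates on belief can be added to the introspection axioms without losing decidability.

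Over G\"odel logic, decidability has been obtained case by case. It is known for the one-variable fragment of first-order G\"odel logic \cite{CMRR}, for the $S5$ logic of fuzzy equivalence relations \cite{CMRT}, and for $\KG$ and $KD45(\mathbf{G})$ \cite{RTEG}. Casta\~no, Cimadamore, D\'iaz Varela and Rueda \cite{CCDR} proved that varieties of monadic G\"odel algebras of bounded height or width are locally finite, so the finitely based ones are decidable. We know of no earlier result for arbitrary additional axioms. In this paper we prove:

\medskip\noindent{\em There is an algorithm that, given $\alpha$ and $\varphi$, decides whether $\varphi$ belongs to the least normal extension of $\KG$ containing $\alpha$} (Theorem \ref{dec}).\medskip

The classical argument is not available. Already above the one-variable fragment of G\"odel logic, the finite model property can fail, there are continuum many logics, and some recursively enumerable ones are undecidable (Section \ref{limits}).

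Our general plan is the one that Zakharyaschev and Alekseev \cite{ZA} used for the finitely axiomatizable normal extensions of $K4.3$: finite countermodels are replaced by infinite objects with finite descriptions. Here the underlying frames have unbounded width and height. We postpone the places at which formulas become false, so that each element of a countermodel is described by a bounded number of indices. Ramsey's theorem, used as in its original application to logic \cite{Ramsey}, then makes the description uniform.

In the next section we recall the logic and present its frames. Section \ref{finite} introduces the finite structures, which we call towers. Section \ref{main} proves completeness and decidability, and Section \ref{limits} contains the negative results. We end with some open questions. The more technical proofs are in an appendix.

\section{Possibilistic forest frames}

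Formulas are built from variables with $\wedge,\vee,\to,\bot,\Box,\Diamond$. The logic $\KG$ adds to G\"odel logic the rule $(Nec)$, from $\varphi$ infer $\Box\varphi$, and the following schemes:\footnote{The scheme $(F_\Diamond)$ is part of the system of \cite{CR}, although it is not displayed in \cite{BEGR}.}
$$\begin{array}{rl@{\qquad}rl}
(K_\Box)&\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)&(K_\Diamond)&\Diamond(\varphi\vee\psi)\to\Diamond\varphi\vee\Diamond\psi\\
(P)&\Box(\varphi\to\psi)\to(\Diamond\varphi\to\Diamond\psi)&(F_\Diamond)&\neg\Diamond\bot\\
(FS2)&(\Diamond\varphi\to\Box\psi)\to\Box(\varphi\to\psi)\\
(4_\Box)&\Box\varphi\to\Box\Box\varphi&(4_\Diamond)&\Diamond\Diamond\varphi\to\Diamond\varphi\\
(5_\Box)&\Diamond\Box\varphi\to\Box\varphi&(5_\Diamond)&\Diamond\varphi\to\Box\Diamond\varphi
\end{array}$$
An {\em extension} is a set of formulas containing $\KG$ and closed under modus ponens, $(Nec)$ and substitution. The least one containing a set $Ax$ is $\KG\oplus Ax$. Every extension is complete for the G\"odel algebras with operators that validate it. We write $\SG$ for the extension by $\Box p\to p$, $p\to\Diamond p$ and $\Box(\Box p\vee q)\to\Box p\vee\Box q$. It is the one-variable fragment of G\"odel logic, and its algebras are the monadic G\"odel algebras \cite{CR,CCDR}.

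Forests with additional structure are the usual duals of such algebras \cite{CCDR,FGMR}. We use the following form.

\begin{definition}
A {\em frame} consists of a non-empty poset $X$ in which every {\em branch} $\dn x$ is a chain, a down-set $P\subseteq X$, and a monotone map $\ell$ from $X$ onto a chain of {\em levels} such that $\ell(\dn x)=\dn\ell(x)$. The algebra $\Dn(X)$ of down-sets has the operations $\cap,\cup,\emptyset$, $a\to b=X\setminus\up(a\setminus b)$, and
\begin{align*}
\Box a&=\{x:\ell(x)<\ell(y)\mbox{ for all }y\in P\setminus a\},\\
\Diamond a&=\{x:\ell(x)\le\ell(y)\mbox{ for some }y\in P\cap a\}.
\end{align*}
\end{definition}

A direct check shows that $\Dn(X)$ validates $\KG$. The set $P$ plays the role of $\pi$. Indeed, a possibilistic model with values among $0=r_0<\dots<r_n=1$ gives the frame $W\times\{1,\dots,n\}$, with one chain for each world and $P=\{(w,i):r_i\le\pi(w)\}$. A formula $\varphi$ then corresponds to $\{(w,i):r_i\le e(w,\varphi)\}$.

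Let $\mathcal A$ be a subalgebra of $\Dn(X)$; for finite frames we take $\mathcal A=\Dn(X)$. A set is {\em clopen} if it is a Boolean combination of members of $\mathcal A$. A {\em cut} is a member of $\mathcal A$ that is a union of levels. Cuts form a chain, and $\Box a,\Diamond a$ are cuts for $a\in\mathcal A$.

\begin{lemma}\label{canon}
If an algebra $A$ of $\KG$ refutes $\varphi$, there are a frame $X$, a homomorphic image $\mathcal A\subseteq\Dn(X)$ of $A$, a valuation $v_0$ in $\mathcal A$ and a point $x_0\notin v_0(\varphi)$ on the greatest level, such that:
\begin{itemize}
\item[a)] every clopen down-set belongs to $\mathcal A$;
\item[b)] any two levels are separated by a cut;
\item[c)] for clopen $U$, each of $U$ and $U\cap P$ is empty or has a least and a greatest level.
\end{itemize}
If $A$ is finite, then $X$ is finite and $\mathcal A=\Dn(X)$.
\end{lemma}

\begin{pf}
Order the prime filters of $A$ by reverse inclusion. Put $xRy$ if, for all $a$, $\Box a\in x$ implies $a\in y$ and $a\in y$ implies $\Diamond a\in x$. The canonical model construction for the intuitionistic modal logic $IK$ \cite{FS,Simpson}, which is contained in $\KG$, gives two facts: $\Diamond a\in x$ iff $a\in y$ for some $y$ with $xRy$; and $\Box a\in x$ iff $a\in y$ whenever $x'\le x$ and $x'Ry$.

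Let $C$ be the G\"odel subalgebra generated by all $\Box a$ and $\Diamond a$. Every $c\in C$ satisfies $\Diamond c\le c\le\Box c$. For the generators these are the axioms 4 and 5. The property passes to $0$, meets and joins. It passes to implications by $(FS2)$ and the law $\Diamond(a\to b)\le\Box a\to\Diamond b$, a consequence of $(P)$. Hence $xRy$ implies $x\cap C=y\cap C$.

Put $\ell(x)=x\cap C$, and let $P$ consist of the prime filters containing all elements $\Box a\to a$ and $a\to\Diamond a$. By $(FS2)$ and the axioms 5, $\Box(\Box a\to a)=\Box(a\to\Diamond a)=1$. It follows that $xRy$ iff $\ell(x)=\ell(y)$ and $y\in P$.

Take $x_0$ omitting a value of $\varphi$, and restrict everything to the closed down-set $X=\{x:\ell(x)\le\ell(x_0)\}$. By prelinearity its branches and its set of levels are chains. By Esakia duality \cite{Esakia}, $\ell$ is continuous and $\ell(\dn x)=\dn\ell(x)$. So $a\mapsto\{x\in X:a\in x\}$ is a homomorphism into $\Dn(X)$; let $\mathcal A$ be its image. Duality gives a) and the last assertion, and elements of $C$ give b). For c), the sets $\ell(U)$ and $\ell(U\cap P)$ are closed subsets of a compact chain.
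\end{pf}

In such a frame $\up U$ is clopen whenever $U$ is. An {\em interval} is a set $(c,e]=e\setminus c$ for cuts $c\subsetneq e$, its {\em ends}. It has a first and a last level. A cut is {\em inside} it if it lies strictly between the ends. We picture lower levels on the left.

A level is {\em initial} if it is the first level outside some cut, and {\em limit} otherwise. By b), infinitely many levels lie between a limit level and any cut on its left. If $U$ is clopen and meets $P$, then
\begin{equation}\label{init}
\mbox{the least level of $U\cap P$ is initial,}
\end{equation}
because it is the first level outside $\Box(X\setminus\up U)$.

\section{More about finite frames}\label{finite}

Fix a formula $\varphi$. Let $\Sigma$ be its set of subformulas and $h=|\Sigma|$.

Let $\mathcal G$ be a finite family of down-sets of a frame. The {\em pattern} of $x$ is $\{a\in\mathcal G:x\in a\}$. Its {\em history} is the finite decreasing sequence of the distinct patterns along $\dn x$. The points with a given history form a {\em cell}. Cells form a finite forest under the prefix order, and the quotient map $q$ satisfies $q(\dn x)=\dn q(x)$. So the down-sets that are unions of cells form a G\"odel subalgebra containing $\mathcal G$, isomorphic via $q$ to the algebra of down-sets of cells.

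\begin{definition}
A {\em marked frame} is a finite frame with two subsets $P^-,P^+\subseteq P$. A down-set $a$ is {\em $\Box$-witnessed} if $P\setminus a$ is empty or contains a point of $P^-$ on its least level. It is {\em $\Diamond$-witnessed} if $P\cap a$ is empty or contains a point of $P^+$ on its greatest level.

A valuation $v$ {\em fits} $\psi$ if $v(\chi)$ is $\Box$-witnessed for each subformula $\Box\chi$ of $\psi$, and $\Diamond$-witnessed for each subformula $\Diamond\chi$. The marked frame {\em refutes} $\psi$ if $v(\psi)\ne X$ for some $v$ that fits $\psi$.
\end{definition}

\begin{definition}
A {\em tower of height $n$ for $\varphi$} is a marked frame with a valuation $v$ of the variables of $\varphi$ and sets of cuts $\{\emptyset,X\}\subseteq C_0\subseteq\dots\subseteq C_n$, such that $v(\varphi)\ne X$ and the following holds. Let $B_i$ consist of the down-sets that are unions of cells for the family formed by the sets $v(p)$ and the cuts in $C_i$. If $a\in B_i$ and $i+2h\le n$, then $a$ is $\Box$- and $\Diamond$-witnessed and $\Box a,\Diamond a\in C_{i+2h}$.
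\end{definition}

\begin{lemma}\label{sound}
If there are arbitrarily high towers for $\varphi$ that refute no member of $Ax$, then $\varphi\notin\KG\oplus Ax$.
\end{lemma}

\begin{pf}
Suppose $\varphi$ is derived by modus ponens and $(Nec)$ from instances of axioms. We may assume that only variables of $\varphi$ occur in the derivation. Let $t$ bound the modal depth of its formulas, and take one of the towers with height at least $2ht$. By induction on $s\le t$, a formula of modal depth $s$ has its value in $B_{2hs}$, and $v$ fits it. If an instance $\sigma\alpha$ of $\alpha\in Ax$ is used, then $p\mapsto v(\sigma p)$ fits $\alpha$, so $v(\sigma\alpha)=X$. The other axioms have value $X$ and the rules preserve this. Hence $v(\varphi)=X$, a contradiction.
\end{pf}

We regard a tower as a first-order structure with two sorts, points and the ordered indices $0,\dots,n$. Its relations are $\le$, comparison of levels, $P$, $P^\pm$, the sets $v(p)$, and ``$x$ is on the last level of a cut in $C_i$''.

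\begin{lemma}\label{fo}
From $\alpha$ and $\varphi$ one can compute a first-order sentence whose finite models are the towers for $\varphi$ that do not refute $\alpha$.
\end{lemma}

\begin{pf} See Appendix.\end{pf}

Now let $L$ be an extension with $\varphi\notin L$. Until Theorem \ref{compl}, fix $X,\mathcal A,v_0,x_0$ as given by Lemma \ref{canon} for an algebra of $L$ refuting $\varphi$.

The {\em colour} of $x$ is $\{\psi\in\Sigma:x\in v_0(\psi)\}$. The colours along $\dn x$ form a sequence $\sigma_0\supsetneq\dots\supsetneq\sigma_{d(x)}$, and we call $d(x)\le h$ the {\em depth} of $x$. Let $D_0$ consist of $\emptyset$, $X$ and the cuts $v_0(\psi)$ for those $\psi\in\Sigma$ that begin with a modal operator.

A finite set of cuts $D\supseteq D_0$ divides $X$ into intervals, the {\em $D$-blocks}. The {\em $D$-cells} are the cells for $v_0(\Sigma)\cup D$; they are clopen. They form a marked frame $F_D$ whose levels are the blocks. A cell is in the set $P$ of $F_D$ if it meets $P$. It is in $P^-$, respectively $P^+$, if it meets $P$ on the first, respectively last, level of its block.

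\begin{lemma}\label{cells}
\begin{itemize}
\item[i)] Let a down-set $a$ be a union of $D$-cells. Then $\Box a\in D$ iff $q(a)$ is $\Box$-witnessed, and in that case $q(\Box a)=\Box q(a)$. The same holds for $\Diamond$.
\item[ii)] $F_D$ refutes no member of $L$.
\item[iii)] Each $D$-cell is a $D'$-cell for some $D'\subseteq D$ that consists of $D_0$ and at most $2h+2$ further cuts, and that contains the ends of its block.
\end{itemize}
\end{lemma}

\begin{pf}
i) Both conditions say that $P\setminus a$ is empty or that its least level is the first level of a block, whose left end is then $\Box a$. The case of $\Diamond$ is dual. ii) By i), a fitting valuation pulls back along $q$ to a valuation in $\mathcal A$ with the corresponding values on all subformulas. iii) Take the ends of the block of the cell and of the blocks in which $\sigma_1,\sigma_2,\dots$ first occur. In all other blocks the colour is constant along the branch and is determined by these data.
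\end{pf}

A $D$-block $B$ is {\em exact} if, for every $x\in P\cap B$, the cell of $x$ meets $P$ on the first level of $B$, and the first cell of $\dn x$ in $B$ meets $P$ on the last level of $B$. Exactness is preserved when cuts are added to the right of $B$. It is also preserved when cuts other than its ends and those of $D_0$ are removed. A block with one level is exact.

\begin{lemma}\label{exact}
For each $D$-block $(c,e]$ there is a cut $c'$ with $c\subsetneq c'\subseteq e$ such that $(c,c']$ is an exact $(D\cup\{c'\})$-block.
\end{lemma}

\begin{pf}
Consider the cells $u\subseteq(c,e]$ that meet $P$. If $u$ does not meet $P$ on the first level of the block, form the cut $\Box(X\setminus\up u)$. If $u$ is a minimal cell of the block, form the cut $\Diamond a_u$, where $a_u$ is the union of the cells $\le u$; note that $a_u\cap(c,e]=u$. All these cuts contain the first level of the block. Let $c'$ be the least among them and $e$. The two kinds of cuts give the two conditions of exactness.
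\end{pf}

\section{Completeness and decidability}\label{main}

Fix a number $N$. We construct a finite system of intervals of $X$, and obtain from it a tower $M_J$ for each $J\subseteq\{0,\dots,N\}$ with $0\in J$.

\subsection*{Windows}

A {\em window} is an interval together with a {\em range} $[k,m]$, where $1\le k\le m\le h$; its {\em sort} is $k$. It is a place where the changes of colour numbered $k,\dots,m$ will be allowed to take effect. We choose pairwise disjoint windows from left to right, each within a $D_0$-block. A window is {\em short} or {\em long}, and a long one is divided into $h$ intervals by inner cuts. The {\em recorded} cuts are those of $D_0$, the ends of windows, and the inner cuts.

Each short window is chosen exact for the cuts recorded up to and including it. Lemma \ref{exact} lets us prescribe its left end and bound its right end. It then remains exact for every set of recorded cuts that contains its ends and $D_0$.

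At the beginning of each $D_0$-block we put a short window of range $[1,h]$. The rest of the block, if non-empty, is filled with range $[1,h]$ by the following recursive procedure.

\medskip\noindent{\bf Filling an interval with range $[k,m]$.} Remove its last level, repeatedly, as long as that level is initial, but at most $h$ times. Each removed level is an interval, and becomes a short window of range $[k,m]$. If $h$ levels were removed or nothing remains, there is nothing more to do. Otherwise the remainder is an interval $R=(c,e]$ whose last level $\lambda$ is a limit level. We call $R$ an {\em approach} of range $[k,m]$. Let $\rho$ be its rank, defined below. In $R$ we place, in this order:
\begin{itemize}
\item a short window $S_\rho$;
\item for $j=\rho+1,\dots,N$, the {\em round $j$}, consisting of the probes described below followed by a short window $S_j$;
\item a long window with right end $e$.
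\end{itemize}
The windows $S_j$ and the long window have range $[k,m]$. Everything except the long window lies to the left of $\lambda$, and the level following each $S_j$ is left outside all windows. For $j>\rho$ we also require:
\begin{itemize}
\item[$(*)$] Consider the cells for $D_0$, $e$ and the cuts recorded up to the end of $S_{j-1}$. If such a cell meets $P\cap S_j$, then it meets $P$ on the level $\lambda$.
\end{itemize}
This holds when $S_j$ is far enough to the right, by Lemma \ref{canon}c), since there are finitely many such cells.

\medskip\noindent{\bf Probes.} Round $j$ has one probe for each tuple $(i,j,k',m',Q,u)$ such that:
\begin{itemize}
\item $\rho\le i<j$ and $k\le k'\le m'\le m$;
\item $Q$ is a list of at most $4h$ ends of windows that have sort $<k'$ and rank $\le i$ and do not lie to the right of $S_i$;
\item $u$ is a cell for $D_0$, $Q$, $e$ and the ends of $S_i$, and lies between $S_i$ and $e$.
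\end{itemize}
The probes are carried out one after another. Take cuts $c_1\subsetneq c_2$ to the left of $\lambda$, beyond everything placed so far, with at least $h$ levels between them. The rest of the construction continues beyond $c_2$. If $u\setminus c_2$ misses $P$, the probe does nothing. Otherwise the least level $\nu$ of $P\cap(u\setminus c_2)$ is initial by (\ref{init}), so $\nu<\lambda$. Let $c_3$ be the cut just before $\nu$. If $k'<m'$, fill $(c_1,c_3]$ with range $[k',m'-1]$. Then put a short window of range $[k',m']$ with left end $c_3$.

\medskip
The upper end of the range drops at each recursive call. So approaches, and probes, are nested at most $h$ deep, and the construction is finite.

The {\em name} of a window or approach lists its $D_0$-block, the tuples of the probes that enclose it, and its role in the last step, including the subscript in the case of $S_j$. In a tuple, $Q$ is written using names of windows, and $u$ by its number in a list of the relevant cells. The {\em indices} of a name are the entries $i,j$ and the subscripts occurring anywhere in it. The {\em rank} is the largest index, or $0$ if there is none. Thus $S_j$ has rank $j$, and so does the approach produced by a probe of round $j$.

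\begin{lemma}\label{names}
Names have length bounded in terms of $h$ alone. Apart from indices, they use a finite alphabet that depends only on $h$.
\end{lemma}

\begin{pf}
The numbers of $D_0$-blocks and of choices for $u$ are bounded in terms of $h$. Ranges shrink under nesting. So the name of an object of range $[k,m]$ consists of boundedly many symbols and at most $4h^2$ names of windows of sort $<k$. Use induction on $k$.
\end{pf}

\subsection*{The delayed valuation}

Let $0\in J\subseteq\{0,\dots,N\}$. An object is {\em active} if all its indices lie in $J$. Let $D_J$ consist of $D_0$ and the ends and inner cuts of the active windows.

We define the {\em delayed depth} $\delta$ on $D_J$-cells, and hence on points. It is $0$ on minimal cells. If $u$ has immediate predecessor $u^-$, then $\delta(u)=\delta(u^-)+1$ provided that $\delta(u^-)<d(u)$ and $u$ lies in an active window whose range contains $\delta(u^-)+1$. Otherwise $\delta(u)=\delta(u^-)$. Clearly $\delta\le d$ and $d(u)\le d(u^-)+1$.

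\begin{lemma}\label{catch}
Let $u_1,\dots,u_s$ be consecutive cells of a branch, all in active windows of range $[k,m]$, with $\delta(u_1^-)\ge k-1$. If $\delta(u_1^-)\ge\min(m-1,d(u_1^-))$, or if $s\ge h$, then $\delta(u_s)\ge\min(m,d(u_s))$.
\end{lemma}

\begin{pf}
At each $u=u_t$, either $\delta(u^-)\ge\min(m,d(u))$ already, or $\delta$ increases. Hence $\delta(u^-)\ge\min(m-1,d(u^-))$ implies $\delta(u)\ge\min(m,d(u))$. In particular the desired inequality persists once it holds. If it failed at all of $u_1,\dots,u_h$, then $\delta$ would increase $h$ times and so reach $m$, which is absurd.
\end{pf}

The {\em delayed colour} of $x$ is the term $\sigma_{\delta(x)}$ of its sequence of colours. For $\psi\in\Sigma$, let $w(\psi)$ be the set of points whose delayed colour contains $\psi$. It is a down-set and a union of $D_J$-cells. Put $v(p)=w(p)$ for the variables of $\varphi$.

\begin{lemma}[Truth-lemma]\label{truth}
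We have $v(\psi)=w(\psi)$ for all $\psi\in\Sigma$. This set equals $v_0(\psi)$ if $\psi$ begins with a modal operator. Moreover $x_0\notin v(\varphi)$.
\end{lemma}

\begin{pf}
By induction on the $D_0$-blocks, $\delta=d$ on the first and the last level of each block. For the first level, use the opening window and Lemma \ref{catch}. For the last level, either the whole block is covered by active windows of range $[1,h]$, or every branch reaching that level ends with at least $h$ cells in such windows; Lemma \ref{catch} applies in both cases. In particular $x_0\notin w(\varphi)$.

For each $x$ choose $x^*\le x$ with $d(x^*)=\delta(x)$. Colours determine $D_0$-blocks, and $\delta=d$ on first levels, so $x^*$ is in the $D_0$-block of $x$. Hence $w(\psi)=v_0(\psi)$ when $\psi$ begins with a modal operator. The delayed colours along $\dn x$ are the colours along $\dn x^*$, so $w$ commutes with the propositional connectives.

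It remains to treat the modal operators; note that $v_0(\chi)\subseteq w(\chi)$. Let $\Box\chi\in\Sigma$. The least level of $P\setminus v_0(\chi)$, if any, is the first level of a $D_0$-block, where $w$ and $v_0$ agree. So $\Box w(\chi)=v_0(\Box\chi)$. Let $\Diamond\chi\in\Sigma$. If $x\in P\cap w(\chi)$, then $x^*\in P\cap v_0(\chi)$, so the block of $x$ is contained in $v_0(\Diamond\chi)$. Thus $\Diamond w(\chi)=v_0(\Diamond\chi)$.
\end{pf}

\subsection*{The towers}

Let $i\in J$. For an active approach $R$ of rank $\le i$, the {\em $i$-tail} $T_i(R)$ is the part of $R$ to the right of $S_i$. We give it the range of $R$. An approach of rank $\le i$ nested in $R$ lies in a round $\le i$, so the $i$-tails are pairwise disjoint. Every active long window, and every active object of rank $>i$, lies in an $i$-tail, namely that of the innermost enclosing approach of rank $\le i$. In particular, for $j>i$, each $j$-tail lies in an $i$-tail.

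Let $D_J^+$ consist of $D_J$ and all cuts $\Diamond a$, where the down-set $a$ is a union of $D'$-cells and $D'\subseteq D_J$ consists of $D_0$ and at most $2h+2$ further cuts. Let $C_i$ consist of the cuts of $D_J^+$ that are inside no $i$-tail and inside no active short window. These sets increase with $i$. Each $C_i$-block is one of the following:
\begin{itemize}
\item an $i$-tail;
\item an active short window of rank $\le i$;
\item an {\em idle} block, contained in a $D_J$-block that meets no active window.
\end{itemize}
Blocks of the first two kinds are called {\em $i$-gates}. Along a branch, $\delta$ increases only in gates. It never increases at the first $D_J$-cell of a tail.

Write $x\approx_i y$ if $x$ and $y$ have the same history for $w(\Sigma)\cup C_i$. Explicitly, they lie in the same $C_i$-block and have the same sequence of delayed colours, and each increase of $\delta$ occurs in the same gate on both branches, at the first cell of that gate on both or on neither. Points in the same $D_J$-cell and the same $C_i$-block are equivalent.

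\begin{lemma}\label{closure}
Let $i_0<\dots<i_{2h}=g$ belong to $J$, and let the down-set $a$ be a union of $\approx_{i_0}$-classes. Then $\Box a,\Diamond a\in C_g$.
\end{lemma}

\begin{pf}
We use two claims, proved in the appendix. In both, $i<j$ belong to $J$, $R$ is an active approach of rank $\le i$, and $x\in P\cap T_j(R)$.

\medskip\noindent{\bf Claim 1.} {\em There is $y\in P$ with $y\approx_i x$ and $\ell(y)<\ell(x)$.}

\medskip\noindent{\bf Claim 2.} {\em If $\dn x$ enters $T_i(R)$ and $T_j(R)$ with the same value of $\delta$, there are $x_1\le x$ and $y\in P$ on the last level of $R$ with $y\approx_i x_1$.}

\medskip
Suppose $x\in P$ lies in a $g$-tail. For each $t\le 2h$ it lies in a tail $T_{i_t}(R_t)$, and $R_{t+1}$ equals $R_t$ or is nested in it. As $t$ grows, $R_t$ changes at most $h-1$ times, and the value of $\delta$ with which $\dn x$ enters the tail changes at most $h$ times. So for some $t<2h$ neither changes, and both claims apply with $i=i_t$, $j=i_{t+1}$ and $R=R_t$. Note that $a$ is a union of $\approx_{i_t}$-classes for every $t$.

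If $P\subseteq a$, then $\Box a=X$. Otherwise take $x\in P\setminus a$ of least level. By Claim 1 it is in no $g$-tail, so its $C_g$-block $B$ is a short window or idle. There is $y\in P$ on the first level of $B$ with $y\approx_g x$: use exactness in the first case, and a point of $\dn x$ in the second. Hence $\Box a$ is the left end of $B$.

If $P\cap a=\emptyset$, then $\Diamond a=\emptyset$. Otherwise take $x\in P\cap a$ of greatest level. If $x$ is in a $g$-tail, Claim 2 shows that $\Diamond a$ is the right end of $R_t$, which belongs to $C_g$. If not, it suffices to find a point of $P\cap a$ on the last level of the $C_g$-block $B$ of $x$.

If $B$ is a short window, the first cell of $\dn x$ in $B$ is contained in $a$, and exactness provides the point. Suppose $B$ is idle and contained in the $D_J$-block $B'$. Let $u$ be the first $D_J$-cell of $\dn x$ in $B'$. Take $D'$ for $u$ from Lemma \ref{cells}iii), and let $U$ be the union of the $D'$-cells comparable with $u$. The cut $\Diamond U\in D_J^+$ contains $x$. It is not inside $B$, since it would then belong to $C_g$. So there is $y\in P\cap U$ on the last level of $B$. Both $\dn x$ and $\dn y$ pass through $u$, and $\delta$ does not increase in $B'$. Thus $y\approx_g x$, and $y\in a$.
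\end{pf}

Let $M_J$ be the marked frame $F_{D_J^+}$ together with the images of $v$ and of the sets $C_i$, $i\in J$. We number the members of $J$ consecutively. By Lemmas \ref{cells}, \ref{truth} and \ref{closure}, $M_J$ is a tower for $\varphi$ of height $|J|-1$, and it refutes no member of $L$.

By an {\em interpretation} we mean a first-order interpretation in the usual sense: finitely many formulas define the elements of a new structure as equivalence classes of tuples, of finitely many kinds, and define its relations. We write $\Gamma(n)$ for the structure that an interpretation $\Gamma$ defines in the chain $0<1<\dots<n$.

\begin{lemma}\label{uniform}
There are a finite relational signature and an interpretation, depending only on $\varphi$, with the following property. For every $N$, the chain $\{0,\dots,N\}$ has an expansion to that signature such that, for all $J\ni0$, the interpretation defines $M_J$ in the substructure on $J$.
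\end{lemma}

\begin{pf} See Appendix.\end{pf}

\begin{theorem}[Completeness]\label{compl}
For any set of formulas $Ax$ and any formula $\varphi$, the following are equivalent:
\begin{itemize}
\item[i)] $\varphi\notin\KG\oplus Ax$;
\item[ii)] there is an interpretation $\Gamma$ such that, for infinitely many $n$, $\Gamma(n)$ is a tower for $\varphi$ with index chain $\{0,\dots,n\}$ that refutes no member of $Ax$.
\end{itemize}
\end{theorem}

\begin{pf}
Lemma \ref{sound} shows that ii) implies i). Conversely, apply the construction to $L=\KG\oplus Ax$. Given $n$, take $N$ large. By Ramsey's theorem \cite{Ramsey} there is $J\ni0$ with $n+1$ elements on which each relation of Lemma \ref{uniform} depends only on the order type of its arguments and on which of them are $0$. These relations are then defined in $(J,<)$ by formulas from a finite list that does not depend on $n$. Substituting them in the interpretation of Lemma \ref{uniform} gives $M_J\cong\Gamma(n)$, where $\Gamma$ also comes from a fixed finite list. Some $\Gamma$ occurs for infinitely many $n$.
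\end{pf}

\begin{theorem}[Decidability]\label{dec}
The set of pairs $(\alpha,\varphi)$ with $\varphi\in\KG\oplus\{\alpha\}$ is decidable. In particular, every finitely axiomatizable extension of $\KG$ is decidable.
\end{theorem}

\begin{pf}
The set is recursively enumerable. To enumerate its complement, search through all interpretations $\Gamma$. By Lemma \ref{fo} we can compute a sentence about chains which says that $\Gamma(n)$ is well defined and is a tower for $\varphi$, with index chain $\{0,\dots,n\}$, that does not refute $\alpha$. A sentence of quantifier rank $r$ has the same truth value in all finite chains with at least $2^r$ elements \cite[Theorem 3.6]{Libkin}. So we can decide whether it holds for infinitely many $n$, and Theorem \ref{compl} applies. Finally, finitely many axioms can be replaced by their conjunction.
\end{pf}

\begin{corollary}
It is decidable whether two finite sets of axioms define the same extension of $\KG$. Every finitely based variety of monadic G\"odel algebras has a decidable equational theory.
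\end{corollary}

\section{Limits of the classical analogy}\label{limits}

Call a finite frame {\em full} if $P=X$ and every point lies below a point of the last level. These are exactly the finite frames that validate $\SG$. Validity is a direct check. Conversely, $\Box P=X$ forces $P=X$. If $\up x$ misses the last level, then $\Box(\Box p\vee q)\to\Box p\vee\Box q$ fails when $p$ is the union of the other levels and $q$ is $X\setminus\up x$.

The first example uses two quantifier laws familiar from first-order G\"odel logics \cite{BPZ}.

\begin{proposition}
The formula $\Diamond(\Diamond p\to p)$ holds in every finite algebra of the logic $\SG\oplus\{\Diamond(p\to\Box p)\}$, but is not a theorem of it.
\end{proposition}

\begin{pf}
Let $r_n=\frac12-\frac1{n+2}$ for $n\ge0$. The set $V=\{r_n:n\ge0\}\cup\{\frac12,1\}$ is closed and well ordered. In $V$-valued possibilistic models with $\pi=1$ infima are attained, so the logic is sound for them. With $W=\mathbb N$ and $e(n,p)=r_n$, the formula has value $\frac12$.

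For finite algebras, by Lemma \ref{canon} it suffices to consider full frames. Suppose $x<y$ are on the same level, and put $a=X\setminus\up y$. The first point on that level of any branch is in $a\setminus\Box a$. So $\Diamond(a\to\Box a)$ omits that level. Hence, in a frame for the logic, branches have one point on each of their levels. Given $a\ne\emptyset$, take $x\in a$ of greatest level and $x'\ge x$ on the last level. Then $x'\in\Diamond a\to a$, so $\Diamond(\Diamond a\to a)=X$. The case $a=\emptyset$ is trivial.
\end{pf}

\begin{theorem}
The logic $\SG$ has continuum many extensions. Some of them are recursively enumerable and undecidable.
\end{theorem}

\begin{pf}
For $n\ge2$ we define a full frame $H_n$ with levels $1,\dots,n$. Its {\em trunk} is a chain with three points on level $n$ and one on each other level. For $2\le i\le n$, its {\em $i$-th leg} is a chain occupying the levels $i-1,\dots,n$, with two points on level $i$ and one on each of the others. This leg is attached immediately above the trunk point of level $i-2$; the second leg is a separate tree.

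Suppose that $\Dn(H_m)$ embeds in $\Dn(c)$ for a non-empty cut $c$ of $H_n$. We show that $m=n$. The embedding is $f^{-1}$ for a surjection $f:c\to H_m$ with $f(\dn x)=\dn f(x)$. It sends cuts to cuts, so the preimages of the levels of $H_m$ are consecutive groups of levels. Let their first levels be $1=b_1<\dots<b_m$.

Let $t$ be a point on level $i$ of $H_m$. Since $f^{-1}$ commutes with $\Box$ at $H_m\setminus\up t$, the point $t$ has a preimage $z$ on level $b_i$. Moreover, $\dn z$ has at least as many points on level $b_i$ as $\dn t$ has on level $i$. Taking for $t$ the top of the trunk, we get $b_m=n$, and $f$ maps the trunk onto the trunk. Now take for $t$ the upper point on level $i$ of the $i$-th leg. Then $z$ is off the trunk, so it lies on the $b_i$-th leg. The point of $\dn z$ on level $b_{i-1}$ is mapped to the first point of the $i$-th leg, so it is off the trunk as well. Hence $b_{i-1}=b_i-1$ for all $i\ge2$, and $n=b_m=m$.

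We finish with Jankov's method \cite{Jankov}. Take a variable $p_a$ for each $a\in\Dn(H_m)$. Let $\theta_m$ be the conjunction of the equivalences that describe the operation tables of this algebra, and let $s$ be its largest proper cut. Put $\chi_m=\Box\theta_m\to p_s$. The valuation $p_a\mapsto a$ refutes $\chi_m$.

If $v$ refutes $\chi_m$ in $\Dn(H_n)$, put $c=v(\Box\theta_m)$. Then $a\mapsto v(p_a)\cap c$ is a homomorphism into $\Dn(c)$ that does not send $s$ to the top. It is injective, because $\Box(a\leftrightarrow b)\subseteq s$ for $a\ne b$. So $n=m$. It follows that, for $Z\subseteq\{2,3,\dots\}$, we have $\chi_m\in\SG\oplus\{\chi_n:n\in Z\}$ iff $m\in Z$. These logics are pairwise distinct, and a recursively enumerable non-recursive $Z$ gives the second assertion.
\end{pf}

\section{Conclusions}

Finitely many axiom schemes can always be added to the possibilistic G\"odel logic $\KG$ without losing decidability, and one algorithm serves for all the resulting logics. The finiteness assumption cannot be weakened to recursive enumerability. The other parts of the classical picture, finite axiomatizability and the finite model property of all extensions, fail even for the distribution $\pi=1$.

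We leave two questions open. We have obtained no complexity bound, and it would be interesting to know whether each finitely axiomatizable extension is in coNP. Also, Nagle's theorem does not need the axioms 4, whereas we use them to obtain a single chain of levels. We do not know whether Theorem \ref{dec} holds without them.

\begin{thebibliography}{99}
\bibitem{BPZ} M. Baaz, N. Preining, R. Zach. First-order G\"odel logics. Annals of Pure and Applied Logic 147 (2007).
\bibitem{BEGR} F. Bou, F. Esteva, L. Godo, R.O. Rodr\'iguez. Possibilistic semantics for a modal KD45 extension of G\"odel fuzzy logic. arXiv:1611.04444 (2016).
\bibitem{CMRR} X. Caicedo, G. Metcalfe, R. Rodr\'iguez, J. Rogger. Decidability of order-based modal logics. Journal of Computer and System Sciences 88 (2017).
\bibitem{CMRT} X. Caicedo, G. Metcalfe, R. Rodr\'iguez, O. Tuyt. One-variable fragments of intermediate logics over linear frames. Information and Computation 287 (2022).
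\bibitem{CR} X. Caicedo, R.O. Rodr\'iguez. Bi-modal G\"odel logic over $[0,1]$-valued Kripke frames. Journal of Logic and Computation 25 (2015).
\bibitem{CCDR} D. Casta\~no, C. Cimadamore, J.P. D\'iaz Varela, L. Rueda. An algebraic study of S5-modal G\"odel logic. arXiv:2006.10180 (2020).
\bibitem{Esakia} L. Esakia. Heyting Algebras: Duality Theory. Springer (2019).
\bibitem{FS} G. Fischer Servi. Axiomatizations for some intuitionistic modal logics. Rend. Sem. Mat. Univ. Politec. Torino 42 (1984).
\bibitem{FGMR} T. Flaminio, L. Godo, P. Mench\'on, R.O. Rodr\'iguez. Algebras and relational frames for G\"odel modal logic and some of its extensions. arXiv:2110.02528 (2021).
\bibitem{Jankov} V.A. Jankov. The construction of a sequence of strongly independent superintuitionistic propositional calculi. Soviet Mathematics Doklady 9 (1968).
\bibitem{Libkin} L. Libkin. Elements of Finite Model Theory. Springer (2004).
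\bibitem{Nagle} M.C. Nagle. The decidability of normal K5 logics. Journal of Symbolic Logic 46 (1981).
\bibitem{NT} M.C. Nagle, S.K. Thomason. The extensions of the modal logic K5. Journal of Symbolic Logic 50 (1985).
\bibitem{Ramsey} F.P. Ramsey. On a problem of formal logic. Proceedings of the London Mathematical Society 30 (1930).
\bibitem{RTEG} R.O. Rodr\'iguez, O.F. Tuyt, F. Esteva, L. Godo. Simplified Kripke semantics for K45-like G\"odel modal logics and its axiomatic extensions. arXiv:2105.06570 (2021).
\bibitem{Scroggs} S.J. Scroggs. Extensions of the Lewis system S5. Journal of Symbolic Logic 16 (1951).
\bibitem{Simpson} A. Simpson. The Proof Theory and Semantics of Intuitionistic Modal Logic. PhD thesis, University of Edinburgh (1994).
\bibitem{ZA} M. Zakharyaschev, A. Alekseev. All finitely axiomatizable normal extensions of K4.3 are decidable. Mathematical Logic Quarterly 41 (1995).
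\end{thebibliography}

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{fo}}

\begin{pf}
The frame conditions, the conditions on $v$ and on the inclusions between the $C_i$, and $v(\varphi)\ne X$ are first-order. So is the relation ``$x$ and $y$ have the same pattern for the sets $v(p)$ and $C_i$''. Two points have the same history, written $x\sim_i y$, iff the same patterns occur on their branches, and this is first-order too. Every member of $B_i$ is a union of sets $\{y:y\sim_i z\mbox{ for some }z\le x\}$. It is also an intersection of sets $\{y:z\not\sim_i x\mbox{ for all }z\le y\}$. The requirements on $\Diamond$ pass to unions and those on $\Box$ pass to intersections, so it is enough to impose them on these definable sets.

It remains to express that $\alpha$ is refuted. Quantify existentially over a cut for each subformula $\Box\chi$ or $\Diamond\chi$ of $\alpha$. For $\Box\chi$, unless the cut is $X$, quantify over a witness in $P^-$ on the first level outside it. For $\Diamond\chi$, unless the cut is empty, quantify over a witness in $P^+$ on its last level. Quantify also over a refuting point. We must say that the points can be labelled by sets of subformulas of $\alpha$ subject to two groups of conditions.

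The {\em unary} conditions are as follows. Labels respect $\bot,\wedge,\vee$ classically. A formula $\Box\chi$ or $\Diamond\chi$ is in the label exactly on its cut. Points of $P$ in the cut for $\Box\chi$ have $\chi$ in their label, and its witness does not. Points of $P$ outside the cut for $\Diamond\chi$ do not have $\chi$, and its witness does. The refuting point does not have $\alpha$.

The {\em transition} conditions relate a label to the label of the immediate predecessor, taken to be the set of all subformulas at a minimal point. The label is contained in the previous one. It contains $\chi\to\chi'$ iff the previous one does and, in addition, it omits $\chi$ or contains $\chi'$.

Let $E_\sigma(x)$ mean that $\up x$ can be so labelled with $\sigma$ at $x$, disregarding the transition into $x$. We define $E_\sigma$ by induction on $|\sigma|$. Call $z$ a {\em $\sigma$-exit} if $E_\tau(z)$ holds for some $\tau\subsetneq\sigma$ that may follow $\sigma$. Consider the points $y\ge x$ such that no $z$ with $x<z\le y$ is a $\sigma$-exit. Then $E_\sigma(x)$ holds iff all these points satisfy the unary conditions for $\sigma$, and $\sigma$ may follow itself if one of them differs from $x$. Indeed, they must all be labelled $\sigma$; conversely, one can change the label at the first exit on each branch. So $E_\sigma$ is first-order. Finally, require at each minimal point that $E_\sigma$ holds for some $\sigma$ permitted there.
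\end{pf}

\noindent{\bf Proof of Claim 1 from Lemma \ref{closure}}

\begin{pf}
Let $\dn x$ enter $T_i(R)$ with $\delta=k-1$, and let $m=\delta(x)$. If $m=k-1$, take a point of $\dn x$ on the first level of $T_i(R)$. Assume now that $m\ge k$. Then $[k,m]$ is contained in the range of $R$.

For $1\le t<k$, let $G_t$ be the $i$-gate in which $\delta$ reaches $t$ on $\dn x$. Let $G'_t$ be the last $i$-gate before $G_t$ whose range contains $t$, if there is one. Let $G'_k$ be the window $S_i$ of $R$. Call all these gates {\em selected}. Let $Q$ list the ends of $G_t$ and $G'_t$ for $t<k$. These are at most $4h$ ends of active windows of sort $<k$ and rank $\le i$. Let $u$ be the cell of $x$ for $D_0$, $Q$, the ends of $S_i$ and the right end of $R$. Then $(i,j,k,m,Q,u)$ is an active probe of $R$.

We first show that, for every $y\in u$, the increases of $\delta$ up to the end of $S_i$ occur in the same gates on $\dn y$ as on $\dn x$, and at the same positions when the gate is a short window. We go through the $i$-gates $G$ from left to right, assuming that both branches enter $G$ with $\delta=t-1$, where $t\le k$.

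\begin{itemize}
\item Suppose $G$ is selected. The two branches have the same sequence of depths in $G$. If $G$ is a short window, this sequence determines the behaviour of $\delta$. If $G$ is a tail of range $[k',m']$, all windows in it have ranges within $[k',m']$. So $\delta$ is unchanged if $t\notin[k',m']$. Otherwise, by Lemma \ref{catch} for the long window, each branch leaves $G$ with $\delta=\min(m',d)$, where $d$ is the common depth on leaving.
\item Suppose $G$ is not selected, so that $\delta$ does not increase in $G$ on $\dn x$. If $t$ is not in the range of $G$, the same holds on $\dn y$. Otherwise $G'_t$ exists and lies to the right of $G$. The branch $\dn x$ enters and leaves $G'_t$ with $\delta=t-1$, although the range of $G'_t$ contains $t$. By the definition of $\delta$, or by the formula just given for tails, it leaves $G'_t$ with depth $t-1$. So does $\dn y$, since $G'_t$ is selected. Thus $d\le t-1$ on $\dn y\cap G$, and $\delta$ cannot increase there.
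\end{itemize}

The point $x\in P\cap u$ lies beyond round $j$. So the probe found a level $\nu<\ell(x)$ containing a point $y\in P\cap u$. The branch $\dn y$ has $\delta\ge k-1$ after $S_i$. It enters the last window of the probe with $\delta\ge\min(m-1,d)$. This is trivial if $k=m$. If $k<m$, it follows from Lemma \ref{catch}, because the filled interval has at least $h$ levels and therefore ends with at least $h$ consecutive $D_J$-blocks lying in active windows of range $[k,m-1]$.

A further application of Lemma \ref{catch} gives $\delta(y)\ge\min(m,d(y))=m$, since $d(y)=d(x)\ge m$. Take $y'\le y$ with $\delta(y')=m$. Then $y'\in P\cap T_i(R)$, and it has the same sequence of delayed colours as $x$. The increases of $\delta$ to $1,\dots,k-1$ match as shown above. Those to $k,\dots,m$ occur in $T_i(R)$ after its first cell, on both branches. Hence $y'\approx_i x$ and $\ell(y')<\ell(x)$.
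\end{pf}

\noindent{\bf Proof of Claim 2 from Lemma \ref{closure}}

\begin{pf}
Let $k-1$ be the common value of $\delta$, and take $x_1\le x$ in $S_j$. By $(*)$ there is $y\in P$ on the last level of $R$ that lies in the same cell as $x_1$ for the cuts named there. Since $j-1\ge i$, the two branches pass through the same $D_J$-cells up to the end of $S_i$. So $\delta$ behaves identically on them up to that cut.

If $k$ is not in the range of $R$, then $\delta$ cannot increase further in $R$. If it is, then $d(x_1)=k-1$, because $\delta$ does not increase at the cell of $x_1$ in the active window $S_j$; hence $d(y)=k-1$ too. In both cases $\delta(y)=\delta(x_1)=k-1$, and $y\approx_i x_1$.
\end{pf}

\noindent{\bf Proof of Lemma \ref{uniform}}

\begin{pf}
We extend the system of names. Members of $D_0$ get names without indices. Any other recorded cut is named by a window and its position in that window. A tail $T_i(R)$ is named by $R$ and $i$. Given a list of at most $2h+2$ recorded cuts, number the cells for these cuts and $D_0$, and the down-sets $a$ that are unions of them. The list together with a number names a {\em cell of the first kind}, or a cut $\Diamond a$. In the same way, lists of at most $2h+2$ of all the cuts named so far give names for {\em cells of the second kind}.

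What a name denotes does not depend on $J$. By Lemma \ref{names}, each name consists of one of finitely many shapes, independent of $N$, and a tuple of indices of bounded length. For each shape, or pair of shapes, introduce relations on tuples of indices that record the following facts:
\begin{itemize}
\item whether a name denotes an object, and the kind and range of a window;
\item inclusion between named sets, and whether a cut is inside an interval;
\item for cells $u,u'$, the sequence of colours of $u$, whether $u$ meets $P$, and whether $u'\subseteq\up u$;
\item for a cell $u$ and a cut $c$, whether $u$ meets $P$ on the first level outside $c$, and whether it does so on the last level of $c$.
\end{itemize}
This gives the signature and the expansion.

In the substructure on $J$ we can quantify over the names with indices in $J$, and hence over $D_J$, $D_J^+$, the active windows and the tails. By Lemma \ref{cells}iii), the $D_J$-cells are the inclusion-minimal cells of the first kind with such names. Likewise, the $D_J^+$-cells are the inclusion-minimal ones of the second kind. We identify names of equal sets. The order of cells, the comparison of levels, $P$, $P^\pm$ and the sets $C_i$ are then definable from the listed relations.

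Finally, for $k\ge1$, we have $\delta(u)\ge k$ iff some non-minimal $D_J$-cell $z\le u$ satisfies $\delta(z^-)\ge k-1$ and $d(z)\ge k$ and lies in an active window whose range contains $k$. By induction on $k\le h$ this is first-order. So the delayed colours, and with them the sets $v(p)$, are definable. None of these definitions depends on $N$ or $J$.
\end{pf}

\end{document}
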